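\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{thm}{\sc Theorem}[section]
\newtheorem{prop}{\sc Proposition}[section]
\newtheorem{lem}{\sc Lemma}[section]
\newtheorem{rem}{\sc Remark}[section]
\newcommand{\pf}{\noindent{\sc Proof.} }
\newcommand{\cqfd}{\hfill$\blacksquare$\medskip}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cN}{\mathcal N}
\newcommand{\cB}{\mathcal B}
\newcommand{\eps}{\varepsilon}
\newcommand{\w}{\widehat}

\begin{document}

\title{\itshape Optimal testing for equality between two transformations of random vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two random vectors on the torus of dimension $d\ge3$ are each deformed by an unknown optimal transport map. We determine, up to logarithmic factors, how far apart in $L^2$ the two maps must be for a test to tell them apart from unpaired samples. For $s$-H\"older densities and samples of size $n$ the answer is $n^{-\rho}$, where
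$$\rho=\min\Big\{\frac12,\ \frac{2(s+1)}{4s+d},\ \frac{(s+1)^2}{2s+d}\Big\}.$$
The first two exponents are those of ordinary two-sample testing. The third arises because the two input distributions differ. It governs the problem below an explicit smoothness threshold, and as $s\to0$ it makes testing as hard as estimating the maps. The rate is the same whether the input distributions are known or only sampled. Unequal sample sizes are also covered.
\end{abstract}

\section{Introduction}

Much recent work concerns the recovery of a transformation $g$ from unpaired observations of a signal $Y$ and of its image
\begin{equation}\label{one}
X=g(Y).
\end{equation}
On the line, $g$ is identified if it is increasing. In dimension $d$ it is identified if it is the gradient of a convex function, and it is then the optimal transport map between the two distributions (Brenier \cite{bre}). For $s$-H\"older densities and $d\ge3$, H\"utter and Rigollet \cite{hr} and Manole \emph{et al.} \cite{plug} showed that the minimax $L^2$ error for estimating $g$ from $n$ observations is $n^{-(s+1)/(2s+d)}$. Pointwise limit laws on the torus are obtained in \cite{clt} by linearizing the Monge--Amp\`ere equation. Balakrishnan \emph{et al.} \cite{surv} give a review.

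Boutahar and Pommeret \cite{bp} raised the corresponding comparison problem. Two signals with possibly different distributions are transformed,
\begin{equation}\label{model}
X=g(Y),\qquad \tilde X=\tilde g(\tilde Y),
\end{equation}
and one wishes to test
\begin{equation}\label{hyp}
H_0:g=\tilde g\qquad\text{against}\qquad H_1:g\ne\tilde g .
\end{equation}
For $d=1$ they gave a chi-squared test of $g(y)=\tilde g(y)$ at a fixed point $y$. In econometrics, $H_0$ is the hypothesis of no treatment effect, or of common pre-trends, in the changes-in-changes model of Athey and Imbens \cite{ai}. Torous \emph{et al.} \cite{tgr} extended that model to vectors by means of optimal transport maps, and Bhattacharjee \emph{et al.} \cite{blx} proposed a global kernel test of $H_0$ for $d=1$.

When $Y$ and $\tilde Y$ have the same distribution, (\ref{hyp}) is the usual two-sample problem for $X$ and $\tilde X$. Ma \emph{et al.} \cite{mlz} study a test that compares entropic maps from such a common source. Two-sample testing is known to be easier than estimation (Ingster and Suslina \cite{is}; Tang and Yang \cite{ty} for weak norms). When the two distributions differ, the common map is an infinite dimensional nuisance parameter. For $d\ge3$, the best uniform guarantee that we know of comes from estimating both maps, and gives the rate $n^{-(s+1)/(2s+d)}$.

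Here we find the minimax rate for (\ref{hyp}). The two groups have sizes $n\ge\tilde n$, and we treat both situations of \cite{bp}.
\begin{itemize}
\item[\emph{Case 1}] The input distributions are known. We observe $n$ copies of $X$ and $\tilde n$ copies of $\tilde X$.
\item[\emph{Case 2}] The input distributions are unknown. We observe in addition $n$ copies of $Y$ and $\tilde n$ copies of $\tilde Y$.
\end{itemize}
All observations are independent. As in \cite{plug,clt} we work on the flat torus. We prove that in both cases the smallest value of $\|g-\tilde g\|_2$ that can be detected uniformly is, up to powers of $\log\tilde n$,
\begin{equation}\label{rate}
\eps=\max\Big\{\tilde n^{-1/2},\ \ \tilde n^{-\frac{2(s+1)}{4s+d}},\ \ n^{-\frac{(s+1)^2}{2s+d}}\Big\}.
\end{equation}
The upper bound is Theorem \ref{upper}. The lower bound is Theorem \ref{lower}, and it holds for a single known pair of input distributions, the same for all sample sizes.

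The last term in (\ref{rate}) has the following origin. The map $g$ can be located only to within $\delta=n^{-(s+1)/(2s+d)}$. An $s$-H\"older input density can carry a ripple of wavelength about $\delta$ and height $\delta^s$. After transport the phase of this ripple is unknown, so its sign can be reversed without being noticed. The reversal changes $\tilde g$ by $\delta\cdot\delta^s$. To reach this limit, a test must have a bias of order $\delta^{1+s}$ under $H_0$. For $s<1$ this is smaller than the error of linearizing either map. We show that the two linearization errors cancel to the required order, and that the cost of not knowing the inputs can be removed by a second order correction.

Section 2 constructs the tests in the two cases and studies their level and power. Section 3 shows that no test does better, and compares the rates.

\section{The test statistic}

Functions on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ are identified with periodic functions. We write $\|\cdot\|_a$ for the $L^a(\mathbb T^d)$ norm and $g_\#f$ for the image of a measure or density $f$ under $g$. Fix $d\ge3$, a non-integer $s>0$ and $L>1$. Let $\F$ be the set of probability densities $f$ with $f\ge1/L$ and H\"older norm $\|f\|_{C^s}\le L$, where $\|1\|_{C^s}=1$. Our assumptions are:
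\begin{itemize}
\item $(A_1)$ the densities $p,\tilde p,q,\tilde q$ of $Y,\tilde Y,X,\tilde X$ belong to $\F$;
\item $(A_2)$ $g$ and $\tilde g$ are \emph{Brenier maps}, that is, of the form $\id+\nabla u$ with $u$ periodic and $|x|^2/2+u(x)$ convex.
\end{itemize}
Limits are taken as $\tilde n\to\infty$, uniformly in $n\ge\tilde n$. The letters $c,C$ denote positive constants depending on $d,s,L$. We put
$$t=\min(s,1),\quad \lambda=\log\tilde n,\quad H=n^{\frac1{2s+d}},\quad \tilde H=\tilde n^{\frac1{2s+d}},\quad \delta=H^{-1-s},\quad N_*=\eps^{-\frac1{1+s}} .$$
Note that $\delta^2=H^{d-2}/n$. The definition (\ref{rate}) gives
\begin{equation}\label{ar1}
\tilde n\ge\eps^{-2},\qquad \tilde n\ge N_*^{2s+d/2},\qquad \tilde H\ge N_*^{1/2},\qquad H\ge N_*^{1/(1+t)} .
\end{equation}
The third inequality follows from the second. The fourth comes from the last term of (\ref{rate}) if $s<1$, and from $H\ge\tilde H$ if $s>1$. Since $\frac{1+2s}{1+t}+\frac s2\ge1+s$, we deduce
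\begin{equation}\label{ar2}
\delta^{1+t}\le\eps,\qquad \delta H^{-s}\tilde H^{-s}\le\eps,\qquad \tilde n^{-1}N^{d/2-2}\le\eps^2\quad(1\le N\le N_*).
\end{equation}

For a distribution $\mu$ of total mass zero and $2\le a\le6$, let
$$\|\mu\|_{-1,a}=\inf\{\|F\|_a:\ \mu=\dv F\}.$$
This norm increases with $a$. It changes by a bounded factor when $\mu$ is pushed forward by a diffeomorphism with bounded bi-Lipschitz constants. For $a=2$ it equals $\|\mu\|_{-1}=\sup\{\int f d\mu:\|\nabla f\|_2\le1\}$, the norm of a Hilbert space $\mathcal H$. The nonconstant elements $e_l$, $l\in\mathbb Z^d\setminus\{0\}$, of the real trigonometric basis of $L^2$ are orthogonal in $\mathcal H$, and $\|e_l\|_{-1,a}\le C/|l|$.

We use three known results.
\begin{itemize}
\item[(R1)] For $p,q\in\F$ there is a unique Brenier map $g=\id+\nabla u$ with $g_\#p=q$. It satisfies $\|\nabla u\|_{C^{s+1}}\le C$ and $cI\preceq\nabla g\preceq CI$. This is Caffarelli's regularity theory on the torus; see \cite{ce} and \cite[Proposition 4 and Theorem 5]{plug}.
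\item[(R2)] Let $\Gamma$ be a symmetric matrix field with $\Gamma\succeq cI$ and $\|\Gamma\|_{C^s}\le C$. The periodic solution of $-\dv(\Gamma\nabla w)=\mu$ satisfies $\|\nabla w\|_a\le C\|\mu\|_{-1,a}$ for $2\le a\le6$. This is the energy estimate together with the interior Calder\'on--Zygmund estimate \cite[Chapter 7]{gm}.
\item[(R3)] Let $K_N$, $N\ge1$, multiply the $l$th Fourier coefficient by $K(|l|/N)$, where $K$ is smooth, $0\le K\le1$, $K=1$ on $[0,1]$ and $K=0$ on $[2,\infty)$. Then $K_N$ is uniformly bounded for $\|\cdot\|_a$ and $\|\cdot\|_{-1,a}$, and the Bernstein and Jackson inequalities give
$$\|\nabla K_Nf\|_a\le CN\|f\|_a,\qquad \|f-K_Nf\|_\infty+N\|f-K_Nf\|_{-1,6}\le CN^{-s}\|f\|_{C^s}.$$
If $1\le a\le\infty$ and $\|f(\cdot+z)-f\|_a\le|z|^t$ for all $z$, then
$$\|f-K_Nf\|_a+N^{-1}\|\nabla K_Nf\|_a\le CN^{-t}.$$
\end{itemize}
By (R1), the model is parametrized by $(p,\tilde p,q,\tilde q)\in\F^4$.

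\subsection{Case 1: known input distributions}

We begin with a stability inequality of the kind used in \cite{hr,plug}.

\begin{lem}\label{stab}
Let $f\in\F$, and let $g_1,g_2$ be Brenier maps satisfying the bounds in {\rm(R1)}. Then
$$\|g_1-g_2\|_2\le C\|g_{1\#}f-g_{2\#}f\|_{-1}.$$
\end{lem}

\pf Let $\psi_i$ be the Legendre transform of the convex potential of $g_i$. It is strongly convex, $\nabla\psi_i=g_i^{-1}$, and $\psi=\psi_1-\psi_2$ is periodic. We have
$$\psi_1(g_2(x))-\psi_1(g_1(x))\ge x\cdot(g_2(x)-g_1(x))+c|g_1(x)-g_2(x)|^2 ,$$
and the same with the indices exchanged. Adding and integrating against $f$ gives
$$c\|g_1-g_2\|_2^2\le\int\psi\,(g_{2\#}f-g_{1\#}f)\le\|\nabla\psi\|_2\,\|g_{1\#}f-g_{2\#}f\|_{-1}.$$
Finally $|\nabla\psi(g_1(x))|=|x-g_2^{-1}(g_1(x))|\le C|g_1(x)-g_2(x)|$, so $\|\nabla\psi\|_2\le C\|g_1-g_2\|_2$. \cqfd

Cut each sample into five parts of equal size, numbered $0$ to $4$, discarding at most four observations. Part $0$ provides pilot estimators. If $\w q$ is the empirical measure of part $0$ of the $X$ sample, let $q_0$ be a measurable minimizer of $\|f-K_H\w q\|_{-1,6}$ over the compact set of $f\in\F$.

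\begin{lem}\label{pilot}
$\E\|q_0-q\|_{-1,6}\le C\delta$.
\end{lem}

\pf We have $\|q_0-q\|_{-1,6}\le2\|K_H\w q-q\|_{-1,6}$, and $\|K_Hq-q\|_{-1,6}\le C\delta$. Write $K_H(\w q-q)=\dv(\Phi*(\w q-q))$, where $\Phi$ is the kernel of $\nabla\Delta^{-1}K_H$ on the nonzero frequencies. Summing Fourier coefficients gives $\|\Phi\|_2^2\le CH^{d-2}$ and $\|\Phi\|_\infty\le CH^{d-1}$. By Rosenthal's inequality, for every $x$,
$$\E|\Phi*(\w q-q)(x)|^6\le C\big\{(H^{d-2}/n)^3+n^{-5}H^{5d-6}\big\}=C\{\delta^6+H^{-10s-6}\}\le C\delta^6 .$$
It remains to integrate in $x$. \cqfd

In Case 1 we set $p_0=p$ and $\tilde p_0=\tilde p$. In Case 2, $p_0$ and $\tilde p_0$ will be defined like $q_0$, with $\tilde H$ in place of $H$ for $\tilde p_0$. In both cases, for a fixed $C_0\ge1$, the event
$$\Omega_0=\Big\{\|p_0-p\|_{-1,6}+\|q_0-q\|_{-1,6}\le C_0\delta,\quad\|\tilde p_0-\tilde p\|_{-1,6}\le C_0\tilde H^{-1-s}\Big\}$$
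has probability at least $1-C/C_0$. \emph{Until Theorem \ref{upper} we condition on part $0$, assume that $\Omega_0$ holds and that $\tilde n$ is large, and allow constants to depend on $C_0$.}

Let $g_0=\id+\nabla u_0$ be the Brenier map from $p_0$ to $q_0$, and let $A=(\nabla g_0)^{-1}$. We undo the pilot map in both groups and form the residuals
$$m=(g_0^{-1})_\#q-p,\qquad \tilde m=(g_0^{-1})_\#\tilde q-\tilde p .$$
Since $m=(g_0^{-1})_\#(q-q_0)+p_0-p$, (R1) gives
\begin{equation}\label{mb}
\|m\|_{-1,6}\le C\delta,\qquad \|m\|_{C^s}+\|\tilde m\|_{C^s}\le C .
\end{equation}
For $f\in\F$ put $\cR_f\mu=A\nabla w$, where $-\dv(fA\nabla w)=\mu$. By (R2),
\begin{equation}\label{Rb}
\|\cR_f\mu\|_a\le C\|\mu\|_{-1,a}\qquad(2\le a\le6).
\end{equation}
To first order, $\cR_pm$ is the displacement that explains the first residual. We apply it to the second group and look at what is left:
$$\Lambda=\tilde m+\dv(\tilde p\,\cR_pm).$$
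We compare $\Lambda$ with $\Theta=(g_0^{-1})_\#(\tilde q-g_\#\tilde p)$. By Lemma \ref{stab},
\begin{equation}\label{theta}
\Theta=0\ \text{ under }H_0,\qquad\text{and always}\qquad\|\Theta\|_{-1}\ge c\|g-\tilde g\|_2 .
\end{equation}
The next result is the main step of the construction.

\begin{prop}\label{main}
In both cases, and under both hypotheses, $\|\Lambda-\Theta\|_{-1}\le C\delta^{1+t}\le C\eps$.
\end{prop}

\pf Put $v=g_0^{-1}\circ g-\id$, $r=\tilde p/p$ and $\Gamma=pA$. The norms $\|v\|_{C^{1+s}}$, $\|r\|_{C^s}$ and $\|\Gamma\|_{C^s}$ are bounded. Lemma \ref{stab} gives
$$\|v\|_2\le C\|g-g_0\|_2\le C\|g_{0\#}m\|_{-1}\le C\delta .$$
By interpolation between $L^2$ and $C^{1+s}$, $\|v\|_{C^1}\to0$ uniformly. We may thus assume $\|\nabla v\|_\infty\le1/2$, so that the maps $\Phi_\tau=\id+\tau v$, $0\le\tau\le1$, are diffeomorphisms.

\emph{Step 1: an exact flux.} For a density $f$ define
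$$J_f=\int_0^1\Big(\frac{fv}{\det\nabla\Phi_\tau}\Big)\circ\Phi_\tau^{-1}\,d\tau .$$
For any continuous vector field $G$,
\begin{equation}\label{flux}
\int G\cdot J_f=\int_0^1\!\!\int G(\Phi_\tau(x))\cdot v(x)f(x)\,dx\,d\tau .
\end{equation}
Taking for $G$ a gradient shows that $\Phi_{1\#}f-f=-\dv J_f$. Hence
\begin{equation}\label{div}
m=-\dv J_p,\qquad \tilde m-\Theta=-\dv J_{\tilde p}.
\end{equation}
If $y=\Phi_\tau(x)$, then $|x-y|\le|v(x)|\le2|v(y)|$, and $|\nabla v|\le|\nabla v(y)|+C|v(y)|^t$ on the segment $[x,y]$. Writing $W=J_p-pv$, we obtain the pointwise bounds
\begin{equation}\label{pw}
|J_{\tilde p}-rJ_p|\le C|v|^{1+t},\qquad |W|\le C|v|\big(|\nabla v|+|v|^t\big).
\end{equation}
Let $w_*=u-u_0$, where $g=\id+\nabla u$. Then $\nabla w_*(x)=g_0(x+v(x))-g_0(x)$. Thus $|v|\le C|\nabla w_*|$, and Taylor's formula gives $|v-A\nabla w_*|\le C|v|^{1+t}$. So
\begin{equation}\label{Jp}
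J_p=\Gamma\nabla w_*+W+W',\qquad |W'|\le C|v|^{1+t}.
\end{equation}

\emph{Step 2: the size of $v$ and $W$.} By (\ref{div}) and (\ref{Jp}), $-\dv(\Gamma\nabla w_*)=m+\dv(W+W')$. Also $|W+W'|\le o(1)|v|$. Therefore (R2) and (\ref{mb}) give $\|v\|_6\le C\delta+o(1)\|v\|_6$, that is, $\|v\|_6\le C\delta$. Splitting $\nabla v$ with $K_H$ gives $\|\nabla v\|_6\le CH^{-s}+CH\delta\le CH^{-s}$. Since $\delta^t\le H^{-s}$, H\"older's inequality yields
\begin{equation}\label{W1}
\big\||v|^{1+t}\big\|_2\le C\delta^{1+t},\qquad\|W\|_2\le C\delta H^{-s}.
\end{equation}
For $s<1$ the second bound exceeds $\delta^{1+t}$. However, $W$ is smaller when tested against a smooth field $G$. By (\ref{flux}),
\begin{equation}\label{W2}
\Big|\int G\cdot W\Big|=\Big|\int_0^1\!\!\int\{G\circ\Phi_\tau-G\}\cdot v\,p\,dx\,d\tau\Big|\le C\|\nabla G\|_2\|v\|_4^2\le C\delta^2\|\nabla G\|_2 .
\end{equation}

\emph{Step 3: duality.} Write $\cR_pm=A\nabla w$ and $D=J_p-\Gamma\nabla w$. By (\ref{div}), $\dv D=0$ and
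$$\Lambda-\Theta=-\dv(J_{\tilde p}-rJ_p)-\dv(rD).$$
The first term has norm at most $C\delta^{1+t}$, by (\ref{pw}) and (\ref{W1}). For the second, take a smooth $f$ with $\|\nabla f\|_2\le1$. By (R2) we can choose $f_1$ so that
$$G=r\nabla f-\nabla f_1\qquad\text{satisfies}\qquad\dv(\Gamma G)=0,\quad\|G\|_2\le C.$$
The fields $D$ and $\Gamma G$ are orthogonal to gradients, and $\Gamma$ is symmetric. Hence, by (\ref{Jp}),
\begin{equation}\label{dual}
\int rD\cdot\nabla f=\int D\cdot G=\int(W+W')\cdot G .
\end{equation}

\emph{Step 4: $G$ is smoother than $\nabla f$.} Let a superscript $z$ denote translation by $z$. We claim that
\begin{equation}\label{Greg}
\|G^z-G\|_2\le C|z|^t .
\end{equation}
We may assume $0<|z|\le1$. Put $\varphi=f^z-f$ and $\bar r=K_{1/|z|}r$. Then $\|\varphi\|_2\le|z|$ and $\|\nabla\varphi\|_2\le2$. We have $G^z-G=\nabla\psi+Q$, with
$$\psi=\bar r\varphi-f_1^z+f_1,\qquad Q=(r^z-r)\nabla f^z+(r-\bar r)\nabla\varphi-\varphi\nabla\bar r .$$
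By (R3), $\|Q\|_2\le C|z|^t$. Both $\Gamma G$ and $\Gamma^zG^z$ are divergence free, so
$$\dv(\Gamma\nabla\psi)=\dv\big((\Gamma-\Gamma^z)G^z-\Gamma Q\big).$$
The energy estimate gives $\|\nabla\psi\|_2\le C|z|^t$, which proves (\ref{Greg}).

Now (\ref{Greg}) and (R3) give $\|G-K_HG\|_2\le CH^{-t}$ and $\|\nabla K_HG\|_2\le CH^{1-t}$. Applying (\ref{W1}) to $G-K_HG$ and (\ref{W2}) to $K_HG$, we get
$$\Big|\int W\cdot G\Big|\le C\delta H^{-s-t}+C\delta^2H^{1-t}\le C\delta H^{-s-t}\le C\delta^{1+t},$$
because $s+t\ge t(1+s)$. As $\|W'\|_2\le C\delta^{1+t}$, the result follows from (\ref{dual}). \cqfd

Put $\cR=\cR_{p_0}$ and $\cT\mu=-\dv(\tilde p_0\cR\mu)$. The operator $\cT$ is known and bounded on $\mathcal H$. In Case 1, $\Lambda=\tilde m-\cT m$.

Let $\w m$ be the empirical measure of the points $g_0^{-1}(X_i)$ of part $1$, minus $p$. Define $\w{\tilde m}$ in the same way from the $g_0^{-1}(\tilde X_i)$ and $\tilde p$. Set
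\begin{equation}\label{Z1}
Z_1=K_{N_*}\w{\tilde m}-\cT K_{N_*}\w m ,
\end{equation}
and let $Z_1'$ be the same quantity computed from part $3$. Our statistic is
$$T_1=\langle Z_1,Z_1'\rangle_{\mathcal H}.$$

For a random element $Z$ of a Hilbert space, let $\cN(Z)$ be the square root of the Hilbert--Schmidt norm of its covariance operator. This is the Schatten $4$-norm of the operator $f\mapsto\langle Z-\E Z,f\rangle$. Hence $\cN$ satisfies the triangle inequality, with no independence assumption, and $\cN(SZ)\le\|S\|\,\cN(Z)$ for any bounded operator $S$.

\begin{prop}\label{case1}
In Case 1, $\|\E Z_1-\Theta\|_{-1}\le C\eps$ and $\cN(Z_1)\le C\eps\lambda^{1/4}$.
\end{prop}

\pf By (\ref{mb}) and (R3), $\|\E Z_1-\Lambda\|_{-1}\le CN_*^{-1-s}=C\eps$. Proposition \ref{main} gives the first bound.

Let $\xi$ be a random measure of mass zero with $\Var\int fd\xi\le\sigma^2\|f\|_2^2$ for all $f$. Let $S$ be a radial Fourier multiplier whose symbol is bounded by $1$ and has finite support $\mathcal S$. In $\mathcal H$, the covariance of $S\xi$ is dominated by the diagonal operator with eigenvalues $C\sigma^2|l|^{-2}$, $l\in\mathcal S\setminus\{0\}$. Thus
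\begin{equation}\label{noise}
\cN(S\xi)^4\le C\sigma^4\sum_{l\in\mathcal S\setminus\{0\}}|l|^{-4}.
\end{equation}
This applies to $\w m$ with $\sigma^2=C/n$ and to $\w{\tilde m}$ with $\sigma^2=C/\tilde n$. If $\mathcal S\subset\{|l|\le2N_*\}$, the right side is at most $C\tilde n^{-2}(\lambda+N_*^{d-4})\le C\eps^4\lambda$, by (\ref{ar1}) and (\ref{ar2}). \cqfd

\subsection{Case 2: unknown input distributions}

Now $p_0$ and $\tilde p_0$ are pilot estimators, with errors $\alpha=p-p_0$ and $\tilde\alpha=\tilde p-\tilde p_0$. These are bounded in $C^s$. Splitting them with $K_H$ and $K_{\tilde H}$, and using $\Omega_0$ and (R3), we get
\begin{equation}\label{al}
\|\alpha\|_6\le CH^{-s}\le C\tilde H^{-s},\qquad\|\tilde\alpha\|_6\le C\tilde H^{-s}.
\end{equation}
These errors cannot be neglected, but their first order effect is enough.

\begin{lem}\label{second}
$\big\|\Lambda-\{\tilde m-\cT m+\dv(\tilde\alpha\,\cR m)-\cT\dv(\alpha\,\cR m)\}\big\|_{-1}\le C\eps$.
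\end{lem}

\pf Let $V=\cR_pm$. Then $-\dv(p_0V)=m+\dv(\alpha V)$, so $V=\cR m+\cR\dv(\alpha V)$. This gives the identity
$$\Lambda=\tilde m-\cT m+\dv(\tilde\alpha V)-\cT\dv(\alpha V).$$
It also gives $\|V-\cR m\|_3\le C\|\alpha\|_6\|V\|_6\le CH^{-s}\delta$, by (\ref{mb}) and (\ref{Rb}). By (\ref{al}), replacing $V$ with $\cR m$ in the identity costs at most $C\tilde H^{-s}H^{-s}\delta$. This is at most $C\eps$ by (\ref{ar2}). \cqfd

We estimate the two products by keeping the pairs of frequencies that lie under a hyperbola. This kind of truncation comes from the theory of higher order influence functions (Robins \emph{et al.} \cite{rob}). For $j,k\ge0$ let $M_j=2^j\tilde H$ and $N_k=2^kH$. Put
$$\Pi'_0=K_{\tilde H},\quad\Pi'_j=K_{M_j}-K_{M_{j-1}},\qquad\Pi_0=K_H,\quad\Pi_k=K_{N_k}-K_{N_{k-1}}\qquad(j,k\ge1),$$
and
$$\cB(\alpha,m)=\sum_{(j,k)\in\mathcal I}(\Pi'_j\alpha)\,\cR\Pi_km,\qquad\mathcal I=\{(j,k):\ M_j^sN_k^{1+s}\le1/\eps\}.$$
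The set $\mathcal I$ has at most $C\lambda^2$ elements, and may be empty.

In the definitions of $\w m$ and $\w{\tilde m}$, replace $p$ and $\tilde p$ by the empirical measures of part $1$ of the input samples. Let $\w\alpha$ and $\w{\tilde\alpha}$ be the empirical measures of part $2$ of the input samples, minus $p_0$ and $\tilde p_0$ respectively. With $Z_1$ as in (\ref{Z1}), set
$$Z_2=Z_1+\dv\cB(\w{\tilde\alpha},\w m)-\cT\dv\cB(\w\alpha,\w m).$$
Let $Z_2'$ be the same quantity computed from parts $3$ and $4$. Our statistic is
$$T_2=\langle Z_2,Z_2'\rangle_{\mathcal H}.$$

\begin{prop}\label{case2}
In Case 2, $\|\E Z_2-\Theta\|_{-1}\le C\eps\lambda$ and $\cN(Z_2)\le C\eps\lambda^{9/4}$.
\end{prop}

\pf The proof of Proposition \ref{case1} still gives $\|\E Z_1-(\tilde m-\cT m)\|_{-1}\le C\eps$ and $\cN(Z_1)\le C\eps\lambda^{1/4}$. We treat $\cB(\w\alpha,\w m)$ as an element of $L^2$. Every bound below also holds for $\w{\tilde\alpha}$.

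\emph{Mean.} By independence, $\E\cB(\w\alpha,\w m)=\cB(\alpha,m)$. By (\ref{mb}), (\ref{Rb}), (\ref{al}) and (R3),
$$\|\Pi'_j\alpha\|_4\le CM_j^{-s},\qquad\|\cR\Pi_km\|_4\le CN_k^{-1-s}\qquad(j,k\ge0).$$
Summing first over $j$, we find
$$\|\alpha\,\cR m-\cB(\alpha,m)\|_2\le C\sum_{(j,k)\notin\mathcal I}M_j^{-s}N_k^{-1-s}\le C\sum_k\min(\eps,N_k^{-1-s})\le C\eps\lambda .$$
Lemma \ref{second} and Proposition \ref{main} now give the first assertion.

\emph{Fluctuation.} Fix $(j,k)\in\mathcal I$, and write $M=M_j$, $N=N_k$, $a=\Pi'_j\w\alpha$ and $b=\cR\Pi_k\w m$. Note that $N\le N_*$. It suffices to show $\cN(ab)\le C\eps\lambda^{1/4}$. With $a^\circ=a-\E a$ and $b^\circ=b-\E b$,
$$ab-\E(ab)=(\E a)b^\circ+a^\circ\E b+a^\circ b^\circ .$$
Since $\|\E a\|_\infty\le C$, the first term has the required size by (\ref{noise}).

Let $\gamma(x,y)$ be the covariance function of $a$. We have $\Var a(x)\le CM^d/\tilde n$ and $\Var\int af\le C\|f\|_2^2/\tilde n$. By the Cauchy--Schwarz inequality,
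$$|\gamma(x,y)|\le CM^d/\tilde n,\qquad\int\gamma(x,y)^2dy\le CM^d/\tilde n^2 .$$
For a random vector field $b'$ independent of $a$,
\begin{equation}\label{prod}
\cN(a^\circ b')^4=\iint\gamma(x,y)^2\,\big|\E\,b'(x)b'(y)^\top\big|^2dx\,dy\le C\,\frac{M^d}{\tilde n^2}\,\big\|\E|b'|^2\big\|_2^2 .
\end{equation}
Here the matrix norm is the Frobenius norm, and we used $2|\E\,b'(x)b'(y)^\top|^2\le(\E|b'(x)|^2)^2+(\E|b'(y)|^2)^2$.

Taking $b'=\E b$ gives $\cN(a^\circ\E b)^2\le C\tilde n^{-1}M^{d/2}\delta^2$. Since $N\ge H$, we have $M\le\bar M:=(\delta/\eps)^{1/s}$. By (\ref{ar1}), $\delta\le1/N_*$, so $\bar M\le N_*$. Therefore
\begin{equation}\label{edge}
\tilde n^{-1}M^{d/2}\delta^2\le\eps^2\,\tilde n^{-1}\bar M^{2s+d/2}\le\eps^2 ,
\end{equation}
which settles the second term.

For the third term, expand $\w m$ in the trigonometric basis. The covariance matrix of its coefficients is at most $CI/n$, so $\E|b^\circ(x)|^2\le Cn^{-1}\sum_{l\ne0}|\cR\Pi_ke_l(x)|^2$. By (\ref{Rb}),
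$$\big\|\E|b^\circ|^2\big\|_2\le\frac Cn\sum_{l\ne0}\|\cR\Pi_ke_l\|_4^2\le\frac{CN^{d-2}}n .$$
Thus (\ref{prod}) gives $\cN(a^\circ b^\circ)^2\le C(n\tilde n)^{-1}M^{d/2}N^{d-2}$. If $k=0$, this is at most $C\eps^2$ by (\ref{edge}).

If $k\ge1$, the symbol of $\Pi_k$ is supported in $N/2\le|l|\le2N$, and (\ref{noise}) gives $\cN(b)^2\le Cn^{-1}N^{d/2-2}$. The equality in (\ref{prod}) also gives $\cN(a^\circ b^\circ)^2\le\sup|\gamma|\;\cN(b)^2$. Taking the better of the two bounds,
$$\cN(a^\circ b^\circ)^2\le C\Psi,\qquad\Psi=(n\tilde n)^{-1}M^{d/2}N^{d/2-2}\min(M,N)^{d/2}.$$
In logarithmic coordinates, the region $\{M\ge\tilde H,\ N\ge H,\ M^sN^{1+s}\le1/\eps\}$ is a triangle, and $\log\Psi$ is affine on each side of the diagonal $M=N$. The maximum of $\Psi$ is therefore attained in one of three places.
\begin{itemize}
\item On the side $N=H$. There $\Psi\le\eps^2$ by (\ref{edge}).
\item On the side $M=\tilde H$. There $M^d\le\tilde n$, so $\Psi\le n^{-1}N^{d/2-2}\le\eps^2$ by (\ref{ar2}).
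\item At $M=N=N_*^\kappa$, where $\kappa=\frac{1+s}{1+2s}$. There $\Psi=\eps^2(n\tilde n)^{-1}N_*^{\kappa(4s+3d/2)}$.
\end{itemize}
In the last case, (\ref{ar1}) shows that $n\tilde n\ge N_*^e$, with
$$e=\frac{2s+d}{1+t}+2s+\frac d2=\Big(s+\frac d2\Big)\frac{3+t}{1+t}+s .$$
The inequality $\frac{3+t}{1+t}\ge3\kappa$ reduces to $s\ge s^2$ when $t=s$, and to $s\ge1$ when $t=1$, so it always holds. As $\kappa\le1$, we get $e\ge\kappa(4s+3d/2)$, and again $\Psi\le\eps^2$. \cqfd

\subsection{Behaviour of the tests under $H_0$ and $H_1$}

In Case $i$, $i=1,2$, we reject $H_0$ when $T_i>\eps^2\lambda^5$.

\begin{thm}\label{upper}
Assume $(A_1)$--$(A_2)$, and let $\eps$ be given by {\rm(\ref{rate})}. In Case $i$, as $\tilde n\to\infty$,
$$\sup_{g=\tilde g}\mathbb P(T_i>\eps^2\lambda^5)\to0,\qquad\sup_{\|g-\tilde g\|_2\ge\eps\lambda^3}\mathbb P(T_i\le\eps^2\lambda^5)\to0 .$$
The suprema are over all $(p,\tilde p,q,\tilde q)\in\F^4$ satisfying the stated condition.
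\end{thm}

\pf Condition on part $0$ and assume $\Omega_0$. Then $Z_i$ and $Z_i'$ are independent and identically distributed. Let $\mu$ be their mean and $\Sigma$ their covariance operator. We have $\E T_i=\|\mu\|_{-1}^2$ and
$$\Var T_i=2\langle\mu,\Sigma\mu\rangle_{\mathcal H}+\|\Sigma\|_{HS}^2\le2\|\mu\|_{-1}^2\,\cN(Z_i)^2+\cN(Z_i)^4 .$$
We use (\ref{theta}) with Proposition \ref{case1} or \ref{case2}. Under $H_0$, $\E T_i^2\le C\eps^4\lambda^9$, so the test rejects with probability at most $C/\lambda$. If $\|g-\tilde g\|_2\ge\eps\lambda^3$, then $\|\mu\|_{-1}\ge c\eps\lambda^3$ for large $\tilde n$. The threshold is then below $\E T_i/2$, and by Chebyshev's inequality the test accepts with probability at most $C\lambda^{-3/2}$.

Unconditionally, the upper limit of each supremum is thus at most $C/C_0$, with $C$ depending only on $d,s,L$. The tests do not depend on $C_0$, so we may let $C_0\to\infty$. \cqfd

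\section{Optimality of the tests}

\begin{thm}\label{lower}
Let $p\equiv1$. There is a density $\tilde p\in\F$, not depending on the sample sizes, such that as $\tilde n\to\infty$,
$$\inf_{\text{\rm tests}}\Big\{\sup_{g=\tilde g}\mathbb P(\text{\rm reject})+\sup_{\|g-\tilde g\|_2\ge\eps\lambda^{-4s-7}}\mathbb P(\text{\rm accept})\Big\}\to1 .$$
The suprema are over $q,\tilde q\in\F$, and the tests may use $p$ and $\tilde p$. The conclusion holds in both cases.
\end{thm}

Since $p$ and $\tilde p$ are fixed, the input samples carry no information, and only Case 1 needs proof. It suffices to find a prior on $H_0$ and a prior on the alternative for which the two laws of the data have total variation distance tending to $0$. We do this for each term of (\ref{rate}).

Separation will be checked as follows. If $\tilde q=g_\#\tilde p+\zeta$ with $\zeta$ Lipschitz and nonzero, then $\|\zeta\|_2^2=\int(\zeta\circ\tilde g-\zeta\circ g)\tilde p$. Hence
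\begin{equation}\label{sep}
\|g-\tilde g\|_2\ge\frac{\|\zeta\|_2^2}{L\|\nabla\zeta\|_\infty}.
\end{equation}

\subsection{The input distributions}

Let $\nu$ be the probability density proportional to $\exp\{-1/(1-\theta^2)\}$ on $(-1,1)$. Put $\chi(z)=z_2\prod_{j=1}^d\nu(8z_j)$. This function is odd in $z_2$ and supported in $[-\frac18,\frac18]^d$. The usual Gevrey bound for $\nu$ gives
\begin{equation}\label{gev}
\|\nu^{(k)}\|_\infty+\|\partial_1^k\chi\|_\infty\le C^{k+1}k!^2\qquad(k\ge0).
\end{equation}
Fix also a smooth $\phi$, compactly supported in $(-\frac12,\frac12)^d$, with $\phi(z)=z_1$ on $[-\frac14,\frac14]^d$.

Let $c_0\in(0,\frac18)$ be a small constant. To each integer $i$ we attach the numbers
$$h=1/\lceil2^{i/(2s+d)}\rceil,\qquad\eta=c_0h^s,\qquad\omega=i^4/\eta,\qquad\ell=h/\omega,\qquad b=c_0\ell^s .$$
The \emph{cells of level $i$} are the cubes of the grid of mesh $h$ that lie in the slab $\{\frac1{i+1}\le x_d\le\frac1i\}$. Choose $i_0\ge2$ so that their total volume is at least $1/(4i^2)$ for all $i\ge i_0$. On a cell with centre $x_0$ we use the coordinate $z=(x-x_0)/h$. Define
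$$\tilde p(x)=1+b\,\chi(z)\sin(\omega z_1)\qquad\text{on each cell of each level }i\ge i_0,$$
and $\tilde p=1$ elsewhere.

Membership of $\F$ will always follow from one observation. Suppose that functions $\zeta_k$ are supported inside disjoint cubes, and that their derivatives of order $j\le\lfloor s\rfloor+1$ are bounded by $Cc_0\ell_k^{s-j}$ for some $\ell_k\le1$. Then $\|\sum_k\zeta_k\|_{C^s}\le Cc_0$. Each ripple has integral zero, because $\chi$ is odd in $z_2$. So $\tilde p\in\F$ for small $c_0$.

\subsection{Study of the low smoothness term}

\begin{prop}\label{phase}
For these inputs, there are two priors whose laws for the data are at total variation distance $o(1)$. The first is supported on $H_0$, and the second on
$$\|g-\tilde g\|_2\ge c\,n^{-\frac{(s+1)^2}{2s+d}}(\log n)^{-4s-6}.$$
\end{prop}

\pf Take $i=\lceil\log_2n\rceil$, so that $nh^{2s+d}\le1$. In this proof, ``cell'' means a cell of level $i$, and $\mathbf e$ is the first coordinate vector.

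\emph{The priors.} Draw independently for each cell a number $\theta$ with density $\nu$. Set $S(x)=x+h\eta\theta\nabla\phi(z)$ on that cell, and $S(x)=x$ off the cells. For small $c_0$, $S$ is the gradient of a smooth strongly convex function and maps each cell onto itself. Thus $g=S^{-1}$ is a Brenier map.

Off the cells, $q=g_\#p=1$ and $g_\#\tilde p=\tilde p$. On a cell,
$$q=\det(I+\eta\theta\nabla^2\phi(z)),\qquad g_\#\tilde p=(\tilde p\circ S)\,q=q+\beta,$$
where
$$\beta=b\,\chi(z+\eta\theta\mathbf e)\sin(\omega z_1+i^4\theta).$$
Indeed, in the coordinate $z$, $S$ is the translation by $\eta\theta\mathbf e$ on $[-\frac14,\frac14]^d$. There $q=1$, and the image of this cube contains the support of $\chi$. Extend $\beta$ by $0$ off the cells.

Both priors use this $q$. The first takes $\tilde q=g_\#\tilde p$, so that $\tilde g=g$. The second takes $\tilde q=g_\#\tilde p-2\beta$, which reverses the sign of the ripple. By the observation above, all these densities belong to $\F$ for small $c_0$.

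As $\omega\to\infty$, the Riemann--Lebesgue lemma gives $\|\beta\|_2^2\ge cb^2i^{-2}$, uniformly in the $\theta$'s. Also $\|\nabla\beta\|_\infty\le Cb/\ell$. By (\ref{sep}), under the second prior
$$\|g-\tilde g\|_2\ge c\,b\,\ell\,i^{-2}\ge c\,h^{(1+s)^2}i^{-4s-6},$$
which is the stated separation.

\emph{Reduction to one cell.} For each observation, record the cell that contains it, or its exact value if it lies in no cell. Every cell has probability $h^d$ under all the densities involved. So this record has the same law under both priors, and is independent of the $\theta$'s. Given the record, the contents of different cells are independent.

Consider a cell containing $R$ observations. Let $\iota_j=1$ if the $j$th comes from the $\tilde X$ sample, and $\iota_j=0$ otherwise. Treating the phase as a separate variable $\vartheta$, put
$$f_j(z;\theta,\vartheta)=\det(I+\eta\theta\nabla^2\phi(z))+\iota_j\,b\,\chi(z+\eta\theta\mathbf e)\sin(\omega z_1+\vartheta),$$
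and $F(\theta,\vartheta)=\prod_{j=1}^Rf_j(z^{(j)};\theta,\vartheta)$. The conditional densities of $(z^{(1)},\dots,z^{(R)})$ under the two priors differ by
$$U=\int\nu(\theta)\{F(\theta,i^4\theta)-F(\theta,i^4\theta+\pi)\}\,d\theta .$$
Below, $\|\cdot\|_1$ is the $L^1$ norm in $(z^{(1)},\dots,z^{(R)})$.

\emph{At fixed phase, $F$ varies slowly with $\theta$.} For $|\theta|\le1$ and every $\vartheta$, $f_j$ is a probability density on the unit cube, and $f_j\ge1/2$. Under the law $F$, the variables $s_{j,k}=\partial_\theta^kf_j/f_j$, $k\ge1$, are therefore centred, and they are independent for different $j$. The determinant is a polynomial in $\eta\theta$ with bounded coefficients. With (\ref{gev}), this gives $|s_{j,k}|\le\eta C^kk!^2$. By Leibniz's rule,
$$\frac{\partial_\theta^kF}F=\sum_{\sigma:\{1,\dots,k\}\to\{1,\dots,R\}}\ \ \prod_{j\in\operatorname{im}\sigma}s_{j,|\sigma^{-1}(j)|}.$$
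Terms whose maps $\sigma$ have different images are orthogonal under $F$. A set of size $a\le k$ is the image of at most $k^k$ maps, and each of their terms is bounded by $\eta^aC^kk!^2$. Hence
\begin{equation}\label{der}
\|\partial_\theta^kF\|_1^2\le\int\frac{(\partial_\theta^kF)^2}F\le(Ck^3)^{2k}\sum_a\binom Ra\eta^{2a}\le(Ck^3)^{2k}e^{R\eta^2}.
\end{equation}
Combining (\ref{der}) with (\ref{gev}) and Leibniz's rule, we obtain
\begin{equation}\label{der2}
\sup_\vartheta\int\|\partial_\theta^i(\nu F)\|_1\,d\theta\le(Ci^3)^ie^{R\eta^2/2}.
\end{equation}

\emph{Averaging out the phase.} Expand $F(\theta,\vartheta)=\sum_lF_l(\theta)e^{\mathbf il\vartheta}$, a finite sum, with $\mathbf i=\sqrt{-1}$. Then
$$U=2\sum_{l\text{ odd}}\int\nu(\theta)F_l(\theta)\,e^{\mathbf i\,l\,i^4\theta}\,d\theta .$$
Each $F_l$ is a Fourier coefficient of $F$, so it inherits the bound (\ref{der2}). Integrating by parts $i$ times gives
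$$\|U\|_1\le2\sum_{l\text{ odd}}(|l|\,i^4)^{-i}(Ci^3)^ie^{R\eta^2/2}\le(C/i)^ie^{R\eta^2/2}.$$
The count $R$ is binomial with parameters $n+\tilde n\le2n$ and $h^d$. So $\E e^{R\eta^2/2}\le\exp(2nh^d\eta^2)\le e^2$. There are at most $h^{-d}\le C2^i$ cells, and total variation is subadditive over independent coordinates. The distance between the two laws of the data is thus at most $C2^i(C/i)^i$, which tends to $0$. \cqfd

\subsection{Study of the two classical terms}

The remaining terms follow from Ingster's random sign argument \cite{is}, applied where $\tilde p=1$.

\begin{prop}\label{ing}
Proposition \ref{phase} also holds with either of the separations $c\,\tilde n^{-1/2}/\lambda$ and $c\,\tilde n^{-2(s+1)/(4s+d)}/\lambda$.
\end{prop}

\pf Take $q=1$, so that $g=\id$. Under $H_0$ take $\tilde q=\tilde p$. Let $1/h$ now be an even integer, and divide $\{\frac12\le x_d\le1\}$ into cubes of side $h$. Under the alternative take $\tilde q=\tilde p+\zeta$, where $\zeta=\pm a\chi(z)$ on each cube, with independent fair signs, and $\zeta=0$ elsewhere.

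If $a\le c_0h^s$, then $\tilde q\in\F$, and (\ref{sep}) gives $\|g-\tilde g\|_2\ge cah$. The second moment of the likelihood ratio of the mixture under $H_0$ is at most
$$\cosh\big(\tilde na^2h^d\|\chi\|_2^2\big)^{h^{-d}}\le\exp(C\tilde n^2a^4h^d).$$
It tends to $1$ if $h=1/2$ and $a=\tilde n^{-1/2}/\lambda$. It also tends to $1$ if $h\asymp\tilde n^{-2/(4s+d)}$ and $a=h^s/\lambda$. \cqfd

\noindent{\sc Proof of Theorem \ref{lower}.} If the maximum in (\ref{rate}) is one of the first two terms, apply Proposition \ref{ing}. Otherwise $n^{(s+1)^2/(2s+d)}\le\tilde n^{1/2}$, so $\log n\le C\lambda$, and Proposition \ref{phase} applies. \cqfd

\subsection{Comparison of the rates}

Suppose that $p=\tilde p$ is known to hold. One may then take for $Z_1$ the difference of the empirical measures of $\tilde X$ and $X$, smoothed at frequency $\tilde n^{2/(4s+d)}$. Lemma \ref{stab}, (\ref{noise}) and the proof of Proposition \ref{ing} show that the rate is given by the first two terms of (\ref{rate}), up to logarithms. The third term is therefore the price of comparing transformations applied to different populations.

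For $n=\tilde n$, the third term dominates exactly when $s<s_d$, where
$$s_3=\frac{\sqrt3-1}2,\qquad s_d=\frac{\sqrt{d^2+16d}-d}8\quad(d\ge4).$$
In dimensions $3$ and $4$, the two-sample problem has exponent $1/2$ at every smoothness. Problem (\ref{hyp}) has exponent $1/2$ if and only if $s\ge(\sqrt3-1)/2$ and $s\ge(\sqrt5-1)/2$ respectively.

For all $d\ge3$ and $s>0$, the rate of $T_1$ and $T_2$ is faster than the estimation rate by a power of $n$. As $s\to0$ both exponents tend to $1/d$, while the two-sample exponent tends to $\min(1/2,2/d)$. Table \ref{tab} gives the values for $d=8$, where $s_8=\sqrt3-1$.

\begin{table}[ht]
\caption{Exponents $\rho$ of the minimax rates $n^{-\rho}$ for $d=8$ and $n=\tilde n$.}
\label{tab}
\begin{center}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
 & $s\to0$ & $s=1/4$ & $s=1/2$ & $s=3/4$ & $s=3/2$\\
\hline
Estimating $g$ & 0.125 & 0.147 & 0.167 & 0.184 & 0.227\\
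\hline
Testing $g=\tilde g$, Case 1 or Case 2 & 0.125 & 0.184 & 0.250 & 0.318 & 0.357\\
\hline
Testing $g=\tilde g$ when $p=\tilde p$ & 0.250 & 0.278 & 0.300 & 0.318 & 0.357\\
\hline
\end{tabular}
\end{center}
\end{table}

\begin{rem}
\emph{The third term of (\ref{rate}) involves only the larger group. Enlarging one group, for instance a control group, therefore restores the two-sample rate, and $n\ge\tilde n^2$ is always enough. Additional observations of the inputs do not change the exponent.}
\end{rem}

\begin{rem}
\emph{The perturbations in this section are supported inside cubes, so Theorem \ref{lower} holds with the same proof for Euclidean Brenier maps on $[0,1]^d$. Theorem \ref{upper} is proved only on the torus, and its tests use $s$ and $L$. The exact powers of the logarithm are left open. For $d\le2$, each map can already be estimated at the rate $\tilde n^{-1/2}$ up to a logarithm \cite{plug}, so the phenomenon described here does not occur.}
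\end{rem}

\begin{thebibliography}{99}

\bibitem{ai} S. Athey and G. W. Imbens, Identification and inference in nonlinear difference-in-differences models, \emph{Econometrica} 74 (2006), 431--497.

\bibitem{surv} S. Balakrishnan, T. Manole and L. Wasserman, Statistical inference for optimal transport maps: recent advances and perspectives, arXiv:2506.19025 (2025).

\bibitem{blx} S. Bhattacharjee, B. Li and L. Xue, A test for treatment heterogeneity under a distributional difference-in-difference framework, arXiv:2606.21840 (2026).

\bibitem{bp} M. Boutahar and D. Pommeret, Testing for equality between two transformations of random variables, arXiv:1110.6896 (2011).

\bibitem{bre} Y. Brenier, Polar factorization and monotone rearrangement of vector-valued functions, \emph{Comm. Pure Appl. Math.} 44 (1991), 375--417.

\bibitem{ce} D. Cordero-Erausquin, Sur le transport de mesures p\'eriodiques, \emph{C. R. Acad. Sci. Paris S\'er. I} 329 (1999), 199--202.

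\bibitem{gm} M. Giaquinta and L. Martinazzi, \emph{An Introduction to the Regularity Theory for Elliptic Systems, Harmonic Maps and Minimal Graphs}, 2nd ed., Edizioni della Normale, 2012.

\bibitem{hr} J.-C. H\"utter and P. Rigollet, Minimax estimation of smooth optimal transport maps, \emph{Ann. Statist.} 49 (2021), 1166--1194.

\bibitem{is} Yu. I. Ingster and I. A. Suslina, \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}, Springer, 2003.

\bibitem{mlz} Y. Ma, H. Liu and W. Zhuang, Two-sample homogeneity test via entropic optimal transport, arXiv:2606.10767 (2026).

\bibitem{plug} T. Manole, S. Balakrishnan, J. Niles-Weed and L. Wasserman, Plugin estimation of smooth optimal transport maps, \emph{Ann. Statist.} 52 (2024), 966--998. Results are numbered as in the May 2022 version of arXiv:2107.12364.

\bibitem{clt} T. Manole, S. Balakrishnan, J. Niles-Weed and L. Wasserman, Central limit theorems for smooth optimal transport maps, arXiv:2312.12407 (2023).

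\bibitem{rob} J. Robins, L. Li, E. Tchetgen Tchetgen and A. van der Vaart, Higher order influence functions and minimax estimation of nonlinear functionals, in \emph{Probability and Statistics: Essays in Honor of David A. Freedman}, IMS, 2008, 335--421.

\bibitem{ty} R. Tang and Y. Yang, Minimax nonparametric two-sample test under adversarial losses, \emph{Proceedings of AISTATS}, 2023.

\bibitem{tgr} W. Torous, F. Gunsilius and P. Rigollet, An optimal transport approach to estimating causal effects via nonlinear difference-in-differences, \emph{J. Causal Inference} 12 (2024); arXiv:2108.05858.

\end{thebibliography}

\end{document}
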